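# The Private Occam's Razor Fails Across Two Silos: Exponent 1/2 Under Approximate Privacy, and Between 2/3 and 3/4 Under Pure Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trusted curator can privately learn any class of $M$ classifiers from $O(\log M)$ records. Sensitive records, however, are often held by separate silos that serve different populations and do not trust the server. We show that the logarithmic bound then fails exponentially, even with two silos, noiseless labels, unlimited interaction and arbitrary output classifiers. Under $(\varepsilon,\delta)$ inter-silo record-level differential privacy with inverse-polynomial $\delta$, the worst-case number of records per silo that $N\ge2$ silos need to reach error $\alpha$ is $\widetilde\Theta(\sqrt{M/N}/(\alpha\varepsilon))$. The lower bound holds for every class, with $M$ replaced by its dual VC dimension. Pure privacy behaves differently. Two silos need $\widetilde\Theta(M)$ records to output a member of the class, but we give an improper protocol that uses only $\widetilde O(M^{3/4})$. We also prove that every purely private protocol needs $\widetilde\Omega(M^{2/3})$ records in the worst case. The exponent for pure privacy therefore lies strictly between those of the Gaussian and Laplace mechanisms.

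## 1 Introduction

Hospitals that train a diagnostic rule together must protect each patient's record. *Differential privacy* (DP) makes this requirement precise (Dwork et al., 2006). If the records can be pooled with a trusted curator, the *private Occam's razor* of Kasiviswanathan et al. (2011) learns any class of $M$ classifiers to error $\alpha$ from $O(\log M/(\alpha\varepsilon))$ records. For example, a rule that depends on a few of $d$ features can be learned from $O(\log d)$ records.

Two obstacles arise when the records cannot be pooled. (1) The server may be untrusted, so the messages of each silo must themselves be private. This requirement is called *inter-silo record-level differential privacy* (ISRL-DP; Lowy and Razaviyayn, 2023). (2) The silos may serve different populations, so a rule that works at one silo may fail at another.

Either obstacle is harmless alone. A trusted server can pool heterogeneous data, and if the populations are identical, one silo can learn on behalf of all. With both obstacles, the generic solution is for each silo to publish a noisy error count for every classifier. This takes about $\sqrt M$ records with Gaussian noise and about $M$ with Laplace noise. One might hope to do much better, since each silo is a trusted curator of its own data and the silos may interact freely.

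**Prior work.** Balcan et al. (2012) formulated PAC learning across heterogeneous parties and gave private protocols for particular classes. Wang et al. (2020) gave a provably accurate protocol for decision trees that releases noisy counts for every candidate split. Without privacy, Kane et al. (2019) separated proper from improper distributed learning in terms of communication.

Polynomial lower bounds for selecting among $M$ candidates are known in several weaker models. These include the local model (Duchi and Rogers, 2019), one-round robust shuffling (Cheu and Ullman, 2021), non-interactive multi-server protocols (Cheu and Yan, 2023) and adaptive Gaussian aggregation (Asi et al., 2026). Their hard instances draw all records from one distribution, so *a single silo could solve them with $O(\log M)$ records*.

The closest work is that of McGregor et al. (2010) on two-party DP. They bound the information revealed by a purely private protocol and derive accuracy lower bounds from communication complexity. Their method gives our linear bound for proper learners. It does not directly handle approximate privacy, or learners that may output any classifier.

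**Contributions.** We address the following question:

> How many records do heterogeneous silos need in order to learn a finite class privately, with no trusted server and no restriction on the protocol?

Our answers are as follows.

1. **The optimal rate under approximate privacy.** Every class of dual VC dimension $d$ requires $\Omega(\sqrt{d/N}/(\alpha\varepsilon))$ records per silo, for every $N\ge2$. Since $d$ can equal $M$, publishing all error counts with Gaussian noise is worst-case optimal up to logarithmic factors.
2. **A larger exponent under pure privacy.** Two silos need $\Omega(d^{2/3}/(\alpha\varepsilon\log d))$ records when $\delta=0$.
3. **A sublinear protocol under pure privacy.** Two silos can learn every finite class from $\widetilde O(M^{3/4}/(\alpha^2\varepsilon))$ records. The protocol is necessarily improper, because proper learners need $\Omega(M/(\alpha\varepsilon))$.

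The table gives the worst-case rates for constant $\alpha$ and $\varepsilon$. The last three rows omit logarithmic factors.

| Model | Lower bound | Upper bound |
|---|---|---|
| Trusted curator (known) | $\log M$ | $\log M$ |
| Two silos, approximate DP | $M^{1/2}$ | $M^{1/2}$ |
| Two silos, pure DP | $M^{2/3}$ | $M^{3/4}$ |
| Two silos, pure DP, proper | $M$ | $M$ |

We do not determine the exact exponent in the third row.

## 2 Problem Setting and Preliminaries

Let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$, and write $M=|\mathcal H|\ge2$ when the class is finite. Silo $s\in[N]$ holds a data set $D_s$ of $n$ records from $\mathcal X\times\{\pm1\}$.

A *protocol* runs for any finite number of rounds. In each round the server broadcasts a randomized message. Each silo then replies using its own data, its own coins and all earlier messages. The *transcript* $T$ consists of all messages, and ends with a classifier $f:\mathcal X\to\{\pm1\}$.

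**Definition 2.1 (ISRL-DP).** A protocol is $(\varepsilon,\delta)$-ISRL-DP if, whenever two inputs differ in one record of one silo, their transcripts $T,T'$ satisfy
$$\mathbb P(T\in E)\le e^\varepsilon\,\mathbb P(T'\in E)+\delta$$
for all events $E$. Privacy is *pure* if $\delta=0$.

This definition asks only for privacy against a server that follows the protocol, which makes our lower bounds stronger. Our protocols also protect each silo against arbitrary behavior of the server and the other silos.

**Definition 2.2 (Learning).** Distributions $P_1,\dots,P_N$ are *realizable* if some $h^*\in\mathcal H$ has zero error on all of them. A protocol *$\alpha$-learns* $\mathcal H$ if, for all realizable distributions and independent $D_s\sim P_s^n$, with probability at least $2/3$,
$$\operatorname{err}(f):=\frac1N\sum_{s=1}^N\mathbb P_{(x,y)\sim P_s}(f(x)\ne y)\le\alpha .$$
The protocol is *proper* if it always outputs $f\in\mathcal H$.

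As usual, privacy is required on all inputs, while accuracy is required only on realizable ones.

**Definition 2.3 (Dual VC dimension).** The dual VC dimension of $\mathcal H$ is the largest $d$ for which some $h_1,\dots,h_d\in\mathcal H$ make the map $x\mapsto(h_1(x),\dots,h_d(x))$ onto $\{\pm1\}^d$.

The *coordinate class* $\{x\mapsto x_j:j\in[d]\}$ on $\{\pm1\}^d$ has size and dual VC dimension both equal to $d$.

Throughout, $0<\varepsilon\le1$ and $0<\alpha\le1/20$. The letters $c,C$ denote positive universal constants. Logarithms are natural, and tildes hide logarithmic factors.

## 3 Private Learning From Heterogeneous Silos

### 3.1 Approximate Privacy

**Theorem 3.1.** *Let $\mathcal H$ have dual VC dimension at least $d\ge48$, and let $N\ge2$. Assume either $\delta\le c/(Nn^2)$, or $N=2$ and $\delta\le c/n$. Every $(\varepsilon,\delta)$-ISRL-DP protocol that $\alpha$-learns $\mathcal H$ has*
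$$n\ge\frac{c\sqrt d}{\alpha\varepsilon\sqrt N}.$$

The standard Gaussian mechanism matches this bound on the coordinate class, up to logarithmic factors.

**Proposition 3.2.** *For $0<\delta\le1/2$, a one-round proper $(\varepsilon,\delta)$-ISRL-DP protocol $\alpha$-learns any finite class once $n\ge C\sqrt{M\log M\log(1/\delta)}/(\alpha\varepsilon\sqrt N)$.*

Both proofs are in Appendix B. For the lower bound, we give all silos the same random product distribution on features. A fingerprinting argument (Tardos, 2003; Bun et al., 2014) shows that the transcript barely changes when a typical feature moves from always $-1$ to always $+1$ at all silos together. The cut-and-paste property of protocols (Bar-Yossef et al., 2004) extends this to the case where the feature is $+1$ at some silos and $-1$ at the others. There the feature determines the label, so the output must depend strongly on it. But no classifier depends strongly on a typical feature.

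### 3.2 Pure Privacy

For proper learners, the Laplace mechanism is optimal up to a logarithm.

**Proposition 3.3.** *For $d\ge48$, every proper $(\varepsilon,0)$-ISRL-DP protocol for two silos that $\alpha$-learns the coordinate class has $n\ge cd/(\alpha\varepsilon)$.*

The instance behind this proposition hides one point at each silo. An improper learner can separate two points with a short hash, so it needs a different hard instance.

**Theorem 3.4.** *Let $\mathcal H$ have dual VC dimension at least $d\ge C$. Every $(\varepsilon,0)$-ISRL-DP protocol for two silos that $\alpha$-learns $\mathcal H$ has*
$$n\ge\frac{c\,d^{2/3}}{\alpha\varepsilon\log d}.$$

See Appendix C for both proofs. The hard population is a tree of nested subpopulations. Each has a large random shift shared by the two silos, and a small random shift specific to each silo.

Pure privacy allows the transcript to carry $\kappa$ nats about a subpopulation with $\kappa/\varepsilon$ records. The main step shows that it carries only $O(\kappa^{3/4})$ nats about the small shifts. The small shifts therefore obscure the relevant feature, while the learner cannot learn enough about them to tell the silos apart.

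### 3.3 Sublinear Learning Under Pure Privacy via DeSk

Represent a record $(x,y)$ by $z=(y\,h(x))_{h\in\mathcal H}\in\{\pm1\}^M$. For $w\in\mathbb R^M$, let
$$\omega_w(z)=\frac1{1+e^{\langle w,z\rangle}},\qquad f_w(x)=\operatorname{sign}\Big(\sum_hw_hh(x)\Big).$$

Let $q$ be a vector-valued function of a record with $\|q\|_1\le\Delta$. In the routine $\mathsf{Mean}(q,\Delta,\varepsilon')$, each silo sends the sum of $q$ over its records, with independent Laplace noise of scale $2\Delta/\varepsilon'$ in each coordinate. The server adds the two messages and divides by $2n$.

**Algorithm 1. DeSk: Descend, then Sketch**

*Parameters:* $r=\lceil\sqrt M\rceil$, $m=\lceil C_0\sqrt M\log(2M)/\alpha^2\rceil$ for a large constant $C_0$, and $\Lambda=\sqrt{2M\log(400nm)}$.

1. Set $w_0=0$. For $t=0,\dots,r-1$, draw $h_t\in\mathcal H$ uniformly and set
$$w_{t+1}=w_t+4\,\mathsf{Mean}\big(\omega_{w_t}(z)z_{h_t},\,1,\,\varepsilon/(3r)\big)\,e_{h_t}.$$
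2. Draw $w$ uniformly from $w_0,\dots,w_{r-1}$.
3. Draw $a_1,\dots,a_m\in\{\pm1\}^M$ uniformly. With clipping to $[-\Lambda,\Lambda]$, compute
$$Y=\mathsf{Mean}\big((\omega_w(z)\operatorname{clip}\langle a_b,z\rangle)_{b\le m},\,m\Lambda,\,\varepsilon/3\big).$$
4. Set $\hat g=\frac1m\sum_bY_ba_b$ and $\mathcal L=\{h:\hat g_h\ge3\alpha/32\}\cup\{f_w\}$.
5. Compute $\mathsf{Mean}\big((\mathbf 1\{f(x)\ne y\})_{f\in\mathcal L},\,|\mathcal L|,\,\varepsilon/3\big)$. **Return** the member of $\mathcal L$ with the smallest estimate.

**Theorem 3.5.** *Algorithm 1 is $(\varepsilon,0)$-ISRL-DP. It $\alpha$-learns any finite class from two silos once*
$$n\ge\frac{C\,M^{3/4}\log^{3/2}(2M/(\alpha\varepsilon))}{\alpha^2\varepsilon}.$$

The proof is in Appendix D. Step 1 is randomized coordinate descent (Nesterov, 2012) on the logistic loss. It is too short to be likely to touch $h^*$, but it reduces the squared gradient norm to $O(\sqrt M)$. If $f_w$ is still inaccurate, the gradient has a large entry at $h^*$, and a short sketch finds that entry (cf. Charikar et al., 2002). Random projections were used for purely private query release by Nikolov (2023).

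## 4 Consequences for Other Settings

**Nearly identical silos.** Suppose every $P_s$ is within total variation distance $\alpha/2$ of $P_1$. Then silo 1 can learn alone from $O(\log M/(\alpha\varepsilon))$ records. The instances in Theorem 3.1 have pairwise distance at most $20\alpha$. A constant-factor increase in heterogeneity thus raises the cost from logarithmic to polynomial.

**Sparse rules.** Any class on $\{\pm1\}^d$ that contains the coordinate functions has dual VC dimension at least $d$. Examples are decision stumps, short conjunctions and small decision trees. Two silos need $\Omega(\sqrt d)$ records for these classes, so attribute-efficient learning is impossible.

**Classes of small dual VC dimension.** Let a finite class have dual VC dimension $d$. By Sauer's lemma, it distinguishes at most $(M+1)^d$ types of points. Each silo can release all $M$ error rates using private multiplicative weights (Hardt and Rothblum, 2010), whose cost grows as the square root of the logarithm of the domain size. For constant $\alpha$ and $\varepsilon$, this takes $\sqrt d\cdot\operatorname{polylog}(M,1/\delta)$ records. So, for two silos, Theorem 3.1 is tight up to such factors on *every* finite class.

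**Computationally bounded adversaries.** Under standard cryptographic assumptions, the silos can simulate a trusted curator (see Steinke, 2020). Theorem 3.1 therefore separates computational from information-theoretic ISRL-DP exponentially in sample complexity.

## 5 Conclusion and Discussion

We determined, up to logarithmic factors, the worst-case sample complexity of learning a finite class from heterogeneous silos under approximate ISRL-DP. Neither interaction nor improper learning improves on the Gaussian mechanism by more than such factors.

Under pure privacy, improper learning gives a polynomial improvement over the Laplace mechanism, but it cannot reach the Gaussian rate. The exact exponent in $[2/3,3/4]$ remains open. So does the number of rounds needed for a sublinear rate.

## Appendix A. Tools for the Lower Bounds

Choose one point of $\mathcal X$ for each pattern in Definition 2.3. We identify these points with $\{\pm1\}^d$, so that $h_j(x)=x_j$.

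Set $\beta=20\alpha$. For a distribution $Q$ on the cube and a label $y$, let $P(Q,y)$ be the following distribution. With probability $\beta$ it draws $(x,y)$ with $x\sim Q$. Otherwise it returns the *dummy record* $((1,\dots,1),+1)$, which every $h_j$ labels correctly.

**The rectangle property** (Bar-Yossef et al., 2004). Multiply the conditional densities of the messages and group the factors by sender. On our finite record domain, this shows that the transcript has density $\prod_sq_s(T,D_s)$ with respect to a fixed measure. Suppose the silos' data sets, together with any latent variables of each silo, are independent across silos. Then the density of $T$ is $\prod_s\mathbb E\,q_s(\cdot,D_s)$, and the silos remain independent given $T$.

The next lemma is a total variation form of their cut-and-paste argument.

**Lemma A.1.** *If probability measures $\Pi_{ab}$, for $a,b\in\{+,-\}$, have densities $u_av_b$, then*
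$$\mathrm{TV}(\Pi_{+-},\Pi_{++})\le\sqrt{2\,\mathrm{TV}(\Pi_{++},\Pi_{--})}.$$

*Proof.* Let $t=\mathrm{TV}(\Pi_{++},\Pi_{--})$ and $g=\sqrt{u_+u_-v_+v_-}$. The function $g$ is the geometric mean of the densities of $\Pi_{++},\Pi_{--}$, so $\int g\ge1-t$. It is also the geometric mean of the densities of $\Pi_{+-},\Pi_{-+}$. For either pair $p,q$, Cauchy–Schwarz gives
$$\int|p-g|=\int\sqrt p\,|\sqrt p-\sqrt q|\le\Big(2-2\int g\Big)^{1/2}\le\sqrt{2t}.$$
The triangle inequality finishes the proof. ∎

Let $Q_p$ be the product distribution on the cube with mean $p\in[-1,1]^d$. For a classifier $f$, the function $p\mapsto\mathbb E_{Q_p}f$ is multilinear. Its partial derivative $D_jf(p)$ lies in $[-1,1]$ and does not depend on $p_j$.

**Lemma A.2.** $\sum_j(1-p_j^2)\,D_jf(p)^2\le1$.

*Proof.* For $|p_j|<1$, the functions $(x_j-p_j)/\sqrt{1-p_j^2}$ are orthonormal under $Q_p$. Their inner products with $f$ are $\sqrt{1-p_j^2}\,D_jf(p)$. Apply Bessel's inequality. ∎

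## Appendix B. Approximate Privacy

### B.1 The Score of the Transcript

Give $\lceil N/2\rceil$ silos the sign $+$ and the others the sign $-$. Each group contains at least a third of the silos. For $\theta\in[-\pi/2,\pi/2]^d$, let $\Pi_\theta$ be the law of $T$ when each silo of sign $y$ has distribution $P(Q_{\sin\theta},y)$.

Fix an interior $\theta$. Let $Z$ denote a record together with a latent flag saying whether it was drawn as a dummy. Its score with respect to $\theta$ is $S(Z)=0$ for a dummy, and $S(Z)_j=(x_j-\sin\theta_j)/\cos\theta_j$ otherwise. By orthonormality, for every $v\in\mathbb R^d$,
$$\mathbb ES=0,\qquad\mathbb E|\langle v,S\rangle|\le\beta\|v\|,\qquad\mathbb E\|S\|^2=\beta d,\qquad\mathbb E\|S\|_1\le\beta d.$$

Let $\psi_s$ be the conditional expectation, given $T$, of the sum of the scores of silo $s$. Then $\psi=\sum_s\psi_s$ is the score of $\Pi_\theta$. The next lemma uses the score form of fingerprinting, as in Cai et al. (2024).

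**Lemma B.1.** *For every interior $\theta$,*
$$\frac1d\,\mathbb E\|\psi\|_1\le2\min\Big\{n\varepsilon\beta\sqrt{N/d}+n\sqrt{N\beta\delta},\ \ Nn\beta\big(\varepsilon/\sqrt d+\delta\big)\Big\}.$$

*Proof.* Fix one record $Z$. Let $K_z$ be the density of $T$ given $Z=z$, and let $K=\mathbb EK_Z$. Put
$$r_z^+=(K_z-e^\varepsilon K)_+,\qquad r_z^-=(e^{-\varepsilon}K-K_z)_+ .$$
By privacy, each has integral at most $\delta$. Moreover $r_z^+\le K_z$, $r_z^-\le K$, and $|K_z-K|\le2\varepsilon K+r_z^++r_z^-$.

Let $\phi(T)\in\mathbb R^d$ be bounded. Write $\|\phi\|_{L^2}^2=\mathbb E\|\phi\|^2$, and let $\|\phi\|_\infty$ bound its entries. Since $\mathbb ES=0$,
$$\mathbb E\langle\phi(T),S(Z)\rangle=\mathbb E_Z\int\langle\phi,S(Z)\rangle(K_Z-K).$$
The term $2\varepsilon K$ contributes at most $2\varepsilon\beta\|\phi\|_{L^2}$. Each $r^\pm$ contributes at most $\beta\delta d\|\phi\|_\infty$. By Cauchy–Schwarz, it also contributes at most
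$$\big(\delta\,\mathbb E\|S\|^2\big)^{1/2}\Big(\mathbb E_Z\int\|\phi\|^2r_Z^\pm\Big)^{1/2}\le\sqrt{\beta\delta d}\,\|\phi\|_{L^2}.$$
Therefore
$$\mathbb E\langle\phi,S\rangle\le2\varepsilon\beta\|\phi\|_{L^2}+2\min\big\{\beta\delta d\|\phi\|_\infty,\ \sqrt{\beta\delta d}\,\|\phi\|_{L^2}\big\}.\tag{1}$$

Taking $\phi=\operatorname{sign}(\psi)$ and summing (1) over all $Nn$ records gives the second bound.

Taking $\phi=\psi_s$ and summing over the records of silo $s$ gives $\|\psi_s\|_{L^2}\le2n(\varepsilon\beta+\sqrt{\beta\delta d})$. The silos are independent given $T$. So for $s\ne s'$, the quantity $\mathbb E\langle\psi_s,\psi_{s'}\rangle$ equals the expected inner product of the two silos' score sums, which is zero. Thus
$$\|\psi\|_{L^2}\le2n\sqrt N(\varepsilon\beta+\sqrt{\beta\delta d}).$$
The first bound follows from $\|\psi\|_1\le\sqrt d\|\psi\|$. ∎

### B.2 Proof of Theorem 3.1

Draw $\theta$ uniformly from $[-\pi/2,\pi/2]^d$, and define
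$$\ell_j(\theta_{-j})=\frac12\int_{-\pi/2}^{\pi/2}\mathbb E_\theta|\psi_j|\,d\theta_j,\qquad\eta=\frac1d\sum_j\mathbb E\ell_j=\frac{\pi}{2d}\,\mathbb E\|\psi\|_1 .$$
Changing only $\theta_j$ moves $\Pi_\theta$ by at most $\ell_j$ in total variation.

Fix $j$ and $\theta_{-j}$. Let $\Pi_{ab}$ be the law of $T$ when the positive silos use $\theta_j=a\pi/2$ and the negative silos use $\theta_j=b\pi/2$. By the rectangle property and Lemma A.1, for every value of $\theta_j$,
$$\mathrm{TV}(\Pi_{+-},\Pi_\theta)\le\ell_j+\sqrt{2\ell_j}.\tag{2}$$

The instance defining $\Pi_{+-}$ is realized by $h_j$. On it, $\operatorname{err}(f)\ge\frac\beta3(1-D_jf(\sin\theta))$. Hence the event $E_j=\{D_jf(\sin\theta)\ge1/2\}$ has probability at least $2/3$ under $\Pi_{+-}$. By (2),
$$\Pi_\theta(E_j)\ge\tfrac23-\ell_j-\sqrt{2\ell_j}.$$

Multiply by $\cos^2\theta_j$, which has mean $1/2$ and is independent of $\ell_j$. Take expectations and sum over $j$. Jensen's inequality and Lemma A.2 give
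$$\frac d2\Big(\frac23-\eta-\sqrt{2\eta}\Big)\le\mathbb E\sum_j\cos^2\theta_j\,\mathbf 1_{E_j}\le4 .$$
Since $d\ge48$, this forces $\eta\ge1/12$.

Now apply Lemma B.1, using its first bound if $\delta\le c/(Nn^2)$ and its second otherwise. For small $c$, the term involving $\delta$ contributes at most $1/24$ to $\eta$. The remaining term gives $n\varepsilon\beta\sqrt{N/d}=\Omega(1)$. ∎

### B.3 Proof of Proposition 3.2

A silo's vector of $M$ error counts has $\ell_2$ sensitivity $\sqrt M$. It can therefore be released with Gaussian noise of variance $\sigma^2=O(M\log(1/\delta)/\varepsilon^2)$ per coordinate. The server returns the classifier with the smallest noisy total.

The noise in each pooled error rate has standard deviation $\sigma/(n\sqrt N)$. With probability $0.9$, all $M$ noise terms are at most $\alpha/4$ in absolute value. The output then has empirical error at most $\alpha/2$.

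The assumed bound on $n$ also makes $Nn$ a large multiple of $\log M/\alpha$. By Chernoff's bound, with probability $0.9$ every $h$ with $\operatorname{err}(h)>\alpha$ has empirical error above $\alpha/2$. ∎

## Appendix C. Pure Privacy: Lower Bounds

Here the protocol is $(\varepsilon,0)$-ISRL-DP, and the two silos are named $+$ and $-$.

### C.1 Preliminary Lemmas

We use three known facts about mutual information.

**(F1)** If $W$ and $U'$ are independent given $U$, then $I(W;T\mid U)\le I(W;T\mid U,U')$.

**(F2)** Let $W\sim\mathcal N(0,\tau\mathbf I)$ be independent of $U$, and put $I=I(W;T\mid U)$. Then
$$\mathbb E\big\|\mathbb E[W\mid T,U]\big\|^2\le2\tau I .$$
If $F$ is $G$-Lipschitz in its first argument and $W'$ is a fresh copy of $W$, then also
$$|\mathbb EF(W,T,U)-\mathbb EF(W',T,U)|\le G\sqrt{2\tau I}.$$
Both statements follow by applying Talagrand's (1996) inequality $W_2^2\le2\tau\,\mathrm{KL}$ to the posterior of $W$. The second is a bias bound in the style of Russo and Zou (2016).

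**(F3)** In the setting of (F2), write $W=B_\tau$ for a standard Brownian motion $B$ whose bridge is independent of everything else. Let $t$ be independent and uniform on $[0,\tau)$, and put $\rho=(B_\tau-B_t)/(\tau-t)$. Föllmer's formula (Föllmer, 1985; Lehec, 2013), applied to the posterior of $W$, states that
$$I(W;T\mid U)=\frac\tau2\,\mathbb E\big\|\mathbb E[\rho\mid t,B_t,T,U]\big\|^2 .$$

Privacy enters only through the following local form of the information bound of McGregor et al. (2010).

**Lemma C.1.** *Let the data be generated from parameters $(W,U)$, and let $J$ be a random set of record positions. Suppose that, given $U$, the set $J$ and the records outside $J$ are jointly independent of $W$. Then $I(W;T\mid U)\le\varepsilon\,\mathbb E|J|$.*

*Proof.* By (F1), we may also condition on $J$ and the records outside it. Any two possible inputs then differ in at most $|J|$ records. By group privacy, the law of $T$ given any value of $W$ is within a factor $e^{\varepsilon|J|}$ of its average over $W$. ∎

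The next lemma is a variant of the pinning argument of Montanari (2008) and Raghavendra and Tan (2012).

**Lemma C.2.** *Let $\phi=\sum_{i=1}^K\phi_i$ in a Hilbert space. Let $\mathsf P_S$, for $S\subseteq[K]$, be orthogonal projections whose ranges shrink as $S$ grows. Suppose that, for positive $a,b,e$ and all $i$ and $S$,*
$$\|\phi_i\|^2\le a,\qquad\|\mathsf P_{\{i\}}\phi_i\|^2\le b,\qquad\|\phi-\mathsf P_S\phi\|^2\le e|S| .$$
*Then $\|\phi\|^2\le es+4K^2(b+a/s)$ for every integer $s\ge1$.*

*Proof.* Put $V(S)=\|\mathsf P_S\phi\|^2=\sum_i\langle\mathsf P_S\phi,\phi_i\rangle$, and suppose $V=V(S)>4K^2b$. Choose $i$ with $\langle\mathsf P_S\phi,\phi_i\rangle\ge V/K$, and let $S'=S\cup\{i\}$. Then
$$\langle\mathsf P_{S'}\phi,\phi_i\rangle=\langle\mathsf P_{S'}\phi,\mathsf P_{\{i\}}\phi_i\rangle\le\sqrt{Vb}\le\frac V{2K}.$$
So $\langle(\mathsf P_S-\mathsf P_{S'})\phi,\phi_i\rangle\ge V/(2K)$, and Cauchy–Schwarz gives
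$$V(S)-V(S')=\|(\mathsf P_S-\mathsf P_{S'})\phi\|^2\ge\frac{V^2}{4K^2a}.$$
Thus $1/V$ increases by at least $1/(4K^2a)$.

Starting from $S=\emptyset$, after at most $s$ such steps we have $V(S)\le4K^2\max\{b,a/s\}$. Finally, $\|\phi\|^2=V(S)+\|\phi-\mathsf P_S\phi\|^2$. ∎

### C.2 The Hard Population

Let $k=\max\{4,2\varepsilon\beta n\}$. We may assume $k\le d$, since otherwise Theorem 3.4 holds.

Build a tree whose root has *budget* $k$. A node of budget $\kappa\ge4$ has $K=\lfloor\sqrt\kappa\rfloor$ children, each of budget $\kappa'=\kappa/K$. A node of budget below $4$ is a leaf. We have
$$K^2\le\kappa,\qquad2\le\kappa'\le\min\{\kappa/2,\,2\sqrt\kappa\}.$$
So the tree has $L=O(\log\log d)$ levels, and a level of budget $\kappa$ has $k/\kappa$ nodes.

Set $A=408$ and $\lambda=1/(800AL^2)$. To each node $v$, of budget $\kappa_v$, attach independent vectors in $\mathbb R^d$:
$$\zeta_v\sim\mathcal N(0,\mathbf I),\qquad\xi_v^+,\ \xi_v^-\sim\mathcal N(0,\tau_v\mathbf I),\qquad\tau_v=\lambda\kappa_v^{-3/4}.$$
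Write $\xi_v=(\xi_v^+,\xi_v^-)$. Given locations $\mu^+,\mu^-\in\mathbb R^d$, each leaf $u$ has parameters
$$\theta_u^\pm=\mu^\pm+\sum_{v\text{ on the path from the root to }u}(\zeta_v+\xi_v^\pm).$$

Let $\operatorname{sn}(x)=\sin x$ for $|x|\le\pi/2$, and $\operatorname{sn}(x)=\operatorname{sign}(x)$ otherwise. Let $Q^\pm$ be the uniform mixture of $Q_{\operatorname{sn}\theta_u^\pm}$ over the leaves. Silo $\pm$ has distribution $P(Q^\pm,\pm1)$.

Apply Lemma C.1 with $J$ the set of non-dummy records whose leaf lies in the subtree of $v$. Since $\mathbb E|J|=2\beta n\kappa_v/k$, for $W=\zeta_v$ and for $W=\xi_v$ we get
$$I(W;T\mid\text{all the other Gaussian vectors})\le\kappa_v.\tag{3}$$

### C.3 The Transcript Reveals Little About the Small Shifts

Let $O_v$ consist of all the $\zeta$'s, together with the $\xi$'s of the nodes outside the subtree of $v$. Put $I_v=I(\xi_v;T\mid O_v)$.

**Lemma C.3.** *For all fixed $\mu^+,\mu^-$ and every node $v$, we have $I_v\le A\kappa_v^{3/4}$.*

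*Proof.* By (3) and (F1), $I_v\le\kappa_v$. This proves the claim at the leaves. We proceed by induction.

Let $v$ have budget $\kappa$, variance $\tau$, and children $1,\dots,K$ of budget $\kappa'$ and variance $\tau'$. Write $\xi_v=B_\tau$, and take $t$ and $\rho=(\rho^+,\rho^-)$ as in (F3).

For $S\subseteq[K]$, let $O_v^S$ be $O_v$ with $\zeta_S=(\zeta_i)_{i\in S}$ removed. Let $\mathsf P_S$ be conditional expectation given $(t,B_t,T,O_v^S)$. All norms below are $L^2$ norms. Define
$$\phi=\mathsf P_\emptyset(\rho^++\rho^-),\qquad\phi_i=\mathsf P_\emptyset(\xi_i^++\xi_i^-)/\tau' .$$
We compute $\|\phi\|$ and then check the hypotheses of Lemma C.2.

*Step 1: $\|\phi\|^2=2I_v/\tau$.* Given $(t,B_t,O_v)$, the two silos' remaining variables and data are independent. By the rectangle property, they stay independent given $T$. Hence, conditionally on $t$,
$$\mathbb E\langle\mathsf P_\emptyset\rho^+,\mathsf P_\emptyset\rho^-\rangle=\mathbb E\langle\rho^+,\rho^-\rangle=0.$$
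So $\|\phi\|^2=\|\mathsf P_\emptyset\rho\|^2$, and (F3) gives the claim.

*Step 2: $\phi=\sum_i\phi_i$.* Condition on $t$. The centered Gaussian vector $\rho^\pm-\sum_i\xi_i^\pm/\tau'$ is uncorrelated with each of the sums $B_\tau-B_t+\xi_i$. It is also uncorrelated with $B_t$, with $O_v$ and with the deeper $\xi$'s. It is therefore independent of all these variables jointly. They determine both data distributions, so $\mathsf P_\emptyset$ maps this vector to zero.

*Step 3: $\|\phi_i\|^2\le4A\kappa'^{3/4}/\tau'$.* The collection $O_i$ contains $O_v$ and $\xi_v$. Given $\xi_v$, the pair $(t,B_t)$ is independent of everything else. Jensen's inequality and (F2) give
$$\|\phi_i\|^2\le\frac2{\tau'^2}\big\|\mathbb E[\xi_i\mid T,O_i]\big\|^2\le\frac{4I_i}{\tau'} .$$
Now apply the induction hypothesis.

*Step 4: $\|\mathsf P_{\{i\}}\phi_i\|^2\le2\kappa'$.* The vector $\zeta_i-(\xi_i^++\xi_i^-)/\tau'$ is uncorrelated with both $\zeta_i+\xi_i^+$ and $\zeta_i+\xi_i^-$. The data depend on the vectors at node $i$ only through these two sums. As in Step 2, it follows that $\mathsf P_{\{i\}}\phi_i=\mathsf P_{\{i\}}\zeta_i$. The bound follows from Jensen's inequality, (F2) and (3).

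*Step 5: $\|\phi-\mathsf P_S\phi\|^2\le4\kappa'|S|/\tau$.* By Pythagoras and (F3),
$$\frac\tau2\|\mathsf P_\emptyset\rho-\mathsf P_S\rho\|^2=I(\xi_v;T\mid O_v)-I(\xi_v;T\mid O_v^S).$$
Expanding $I(\xi_v,\zeta_S;T\mid O_v^S)$ in both orders bounds the right side by $I(\zeta_S;T\mid O_v^S,\xi_v)$. By the chain rule, (F1) and (3), this is at most $|S|\kappa'$. Adding the two components of $\rho$ at most doubles the squared norm.

Lemma C.2, multiplied by $\tau/2$, now gives
$$I_v\le2\kappa's+4\tau K^2\kappa'+\frac{8AK^2}{s}\cdot\frac{\kappa'^{3/2}}{\kappa^{3/4}}\le4s\sqrt\kappa+8\kappa^{3/4}+\frac{24A\kappa}{s}.$$
With $s=\lceil48\kappa^{1/4}\rceil$, the right side is at most $(196+8+A/2)\kappa^{3/4}=A\kappa^{3/4}$. ∎

### C.4 Proof of Theorem 3.4

Let $R=2+2\sqrt{L\log(200k)}$. For $j\in[d]$ and $\mu_{-j}\in[-R,R]^{d-1}$, the *planted instance* has $\mu_j^\pm=\pm R$ and $\mu_{-j}^\pm=\mu_{-j}$.

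**Step 1: the output separates the two silos.** Each coordinate of $\theta_u^\pm-\mu^\pm$ is a centered Gaussian of variance at most $2L$, and there are at most $k/2$ leaves. So with probability at least $0.99$, every leaf has $\theta^+_{u,j}\ge\pi/2$ and $\theta^-_{u,j}\le-\pi/2$. In that case $h_j$ realizes the planted instance.

Put $\operatorname{Adv}(f)=\frac12(\mathbb E_{Q^+}f-\mathbb E_{Q^-}f)\in[-1,1]$. Since $\operatorname{err}(f)\ge10\alpha(1-\operatorname{Adv}(f))$, we have $\operatorname{Adv}(f)\ge0.9$ with probability at least $0.66$. Hence $\mathbb E\operatorname{Adv}(f)\ge1/4$.

**Step 2: the output cannot exploit the small shifts.** By Lemma A.2, the map $\theta\mapsto\mathbb E_{Q_{\operatorname{sn}\theta}}f$ is $1$-Lipschitz. So for fixed $f$, the quantity $\operatorname{Adv}(f)$ is $\sqrt{\kappa/k}$-Lipschitz in the $\xi$'s of a level of budget $\kappa$. This remains true after averaging over the deeper levels.

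Condition on all the $\zeta$'s and on the $\xi$'s of the higher levels. By the chain rule, (F1) and Lemma C.3, the transcript carries at most $(k/\kappa)A\kappa^{3/4}$ nats about the $\xi$'s of this level.

Keeping $f$ fixed, replace the $\xi$'s in $\operatorname{Adv}(f)$ by fresh copies, one level at a time from the leaves up. By (F2), each replacement changes the expectation by at most
$$\sqrt{\frac\kappa k\cdot2\lambda\kappa^{-3/4}\cdot\frac k\kappa A\kappa^{3/4}}=\sqrt{2A\lambda}=\frac1{20L}.$$
After all $L$ replacements, the expectation is still at least $1/5$.

Let $\zeta^u$ be the sum of the $\zeta$'s on the path to leaf $u$, and let $\sigma^2$ be the sum of the $\tau_v$ on that path. Put $\overline{\operatorname{sn}}(x)=\mathbb E\operatorname{sn}(x+\sigma G)$ for $G\sim\mathcal N(0,1)$. Averaged over the fresh $\xi$'s, leaf $u$ of silo $\pm$ is the product distribution with mean $\overline{\operatorname{sn}}(\mu^\pm+\zeta^u)$. The two means differ only in coordinate $j$.

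Define
$$X_{j,u}=\big|D_jf(\overline{\operatorname{sn}}(\mu+\zeta^u))\big|\in[0,1],$$
which is a function of $f$, $\mu_{-j}$ and $\zeta$ only. By multilinearity, the contribution of leaf $u$ to the averaged advantage is at most $X_{j,u}$. So, for a uniformly random leaf $u$,
$$\mathbb E_{\text{planted}}\,X_{j,u}\ge1/5.\tag{4}$$

**Step 3: comparison with equal locations.** In the *null instance*, $\mu^+=\mu^-=\mu$ is uniform on $[-R,R]^d$. Let $\Pi_{\mu,\zeta}$ be the law of $T$ given $\mu$ and $\zeta$, with the $\xi$'s integrated out.

Let $o$ be the root. Differentiating the Gaussian density of $\xi_o$ shows that the score of $\Pi_{\mu,\zeta}$ with respect to $\mu$ is
$$\psi=\mathbb E[\xi_o^++\xi_o^-\mid T,\mu,\zeta]/\tau_o.$$
By (F2) and Lemma C.3, $\mathbb E\|\psi\|^2\le4Ak^{3/2}/\lambda$. Define
$$\ell_j(\mu_{-j},\zeta)=\frac12\int_{-R}^R\mathbb E\big[|\psi_j|\,\big|\,\mu,\zeta\big]\,d\mu_j,\qquad\eta=\frac1d\sum_j\mathbb E\ell_j .$$
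Then
$$\eta=\frac Rd\,\mathbb E\|\psi\|_1\le R\sqrt{\frac{4Ak^{3/2}}{\lambda d}}.\tag{5}$$

Given the locations and $\zeta$, the two data sets are independent. So Lemma A.1 applies as in (2). For every $\mu_j\in[-R,R]$, the planted law of $T$ given $(\mu_{-j},\zeta)$ is within $\ell_j+\sqrt{2\ell_j}$ of $\Pi_{\mu,\zeta}$ in total variation.

**Step 4: counting influential features.** Let $E_{j,u}=\{|\mu_j+\zeta_j^u|\le1\}$. Given $(\mu_{-j},\zeta)$, this event has probability at most $1/R$. Equality holds when $|\zeta_j^u|\le R-1$, which has probability at least $0.99$. Combining this with (4) and Step 3, for uniform $j$ and $u$,
$$\mathbb E_{\text{null}}[\mathbf 1_{E_{j,u}}X_{j,u}]\ge\frac{0.19-\eta-\sqrt{2\eta}}R .$$

On the other hand, $|x|\le1$ implies $|\overline{\operatorname{sn}}(x)|\le(1+\sin1)/2$, and hence $1-\overline{\operatorname{sn}}(x)^2\ge1/9$. Lemma A.2 and Cauchy–Schwarz then give $\sum_j\mathbf 1_{E_{j,u}}X_{j,u}\le3\sqrt d$. Therefore
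$$0.19-\eta-\sqrt{2\eta}\le3R/\sqrt d.$$

For large $d$, this forces $\eta\ge1/200$. By (5),
$$k^{3/2}=\Omega\Big(\frac{\lambda d}{R^2}\Big)=\Omega\Big(\frac{d}{\log d\,(\log\log d)^3}\Big).$$
So $k=\Omega(d^{2/3}/\log d)$. For large $d$ this exceeds $4$, and hence $k=40\alpha\varepsilon n$. ∎

### C.5 Proof of Proposition 3.3

We use the disjointness distribution of Bar-Yossef et al. (2004). Draw independent fair bits $U_1,\dots,U_d$. If $U_i=0$, let $a_i$ be a uniform sign and $b_i=+1$. If $U_i=1$, let $a_i=-1$ and let $b_i$ be a uniform sign. Silo $+$ has distribution $P(Q_a,+1)$ and silo $-$ has $P(Q_b,-1)$, where $Q_a$ and $Q_b$ are point masses.

By independence of the coordinates and Lemma C.1,
$$\sum_jI(a_j,b_j;T\mid U)\le I(a,b;T\mid U)\le2\varepsilon\beta n.$$

Fix $j$ and $U_{-j}$. Let $\Pi_{++},\Pi_{+-},\Pi_{-+},\Pi_{--}$ be the laws of $T$ when $(a_j,b_j)$ is set to each of its four values. They have the product form required by Lemma A.1. Put $t_j=\mathrm{TV}(\Pi_{++},\Pi_{--})$. By Pinsker's inequality,
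$$I(a_j,b_j;T\mid U)\ge\tfrac14\,\mathbb E\big[\mathrm{TV}(\Pi_{++},\Pi_{-+})^2+\mathrm{TV}(\Pi_{-+},\Pi_{--})^2\big]\ge\tfrac18\,\mathbb Et_j^2 .$$

When $(a_j,b_j)=(+,-)$, the classifier $h_j$ has zero error and every other coordinate has error at least $\beta/2>\alpha$. So $\Pi_{+-}(f=h_j)\ge2/3$.

Under the original distribution, $(a_j,b_j)=(+,+)$ has probability $1/4$. So $\sum_j\mathbb E\,\Pi_{++}(f=h_j)\le4$. Lemma A.1 and Jensen's inequality now give
$$\frac23-\frac4d\le\frac1d\sum_j\mathbb E\sqrt{2t_j}\le\sqrt2\,\Big(\frac{16\varepsilon\beta n}d\Big)^{1/4},$$
which proves the claim. ∎

## Appendix D. DeSk Algorithm: Privacy and Utility

This appendix proves Theorem 3.5.

**Privacy.** Each call to $\mathsf{Mean}(q,\Delta,\varepsilon')$ is a Laplace mechanism for a sum of $\ell_1$ sensitivity $2\Delta$. By adaptive composition, each of Steps 1, 3 and 5 is $\varepsilon/3$-DP for each silo.

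**Utility.** Each coordinate returned by $\mathsf{Mean}$ has centered noise of standard deviation $2\Delta/(\varepsilon'n)$. The assumed bound on $n$ ensures
$$\varepsilon n\ge9r^{3/2},\qquad\varepsilon n\ge6m\Lambda M^{-1/4}.\tag{6}$$
Fix the records $z_1,\dots,z_{2n}$, all of which satisfy $z_{i,h^*}=1$. Define
$$\Phi(w)=\frac1{2n}\sum_i\log(1+e^{-\langle w,z_i\rangle}),\qquad g(w)=-\nabla\Phi(w)=\frac1{2n}\sum_i\omega_w(z_i)z_i .$$

*The gradient becomes small.* Every coordinate second derivative of $\Phi$ is at most $1/4$. The noise in Step 1 has variance $\sigma_1^2=(6r/(\varepsilon n))^2\le1/(2r)$, by (6). Hence
$$\mathbb E\Phi(w_{t+1})\le\mathbb E\Phi(w_t)-\frac2M\,\mathbb E\|g(w_t)\|^2+2\sigma_1^2 .$$
Sum over $t$, using $\Phi(0)=\log2$ and $\Phi\ge0$. For the iterate $w$ of Step 2, the gradient $g=g(w)$ satisfies $\mathbb E\|g\|^2\le M/r\le\sqrt M$. So $\|g\|^2\le100\sqrt M$ with probability $0.99$.

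*The sketch recovers the gradient.* By Hoeffding's inequality and the choice of $\Lambda$, no clipping occurs with probability $0.99$. Let $\nu\in\mathbb R^m$ be the noise in Step 3. By (6), $\mathbb E\|\nu\|^2\le m\sqrt M$, so $\|\nu\|^2\le100m\sqrt M$ with probability $0.99$.

Without clipping,
$$\hat g_h-g_h=\frac1m\sum_b\sum_{h'\ne h}a_{b,h}a_{b,h'}g_{h'}+\frac1m\sum_ba_{b,h}\nu_b .$$
For fixed $h$, the signs $a_{b,h}$ and $a_{b,h}a_{b,h'}$ are independent and uniform, and they are independent of $(g,\nu)$. Their squared coefficients sum to at most
$$\frac{\|g\|^2}m+\frac{\|\nu\|^2}{m^2}\le\frac{200\sqrt M}m.$$
For large $C_0$, Hoeffding's inequality and a union bound give $\|\hat g-g\|_\infty\le\alpha/32$, except with further probability $0.01$.

*The list is short and contains a good classifier.* Every $h$ with $\hat g_h\ge3\alpha/32$ has $g_h\ge\alpha/16$. Thus
$$|\mathcal L|-1\le\min\{M,\ 25600\sqrt M/\alpha^2\}\le160M^{3/4}/\alpha .$$

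Suppose $f_w$ has empirical error above $\alpha/4$. Each misclassified record has weight at least $1/2$, and $g_{h^*}$ is the average weight. So $g_{h^*}\ge\alpha/8$, and hence $h^*\in\mathcal L$. In either case, $\mathcal L$ contains a classifier of empirical error at most $\alpha/4$.

With probability $0.99$, every estimate in Step 5 has error at most $6|\mathcal L|\log(200|\mathcal L|)/(\varepsilon n)\le\alpha/8$. The output then has empirical error at most $\alpha/2$.

*Generalization.* Every possible output is the sign of a linear combination of at most $r$ members of $\mathcal H$. These classifiers form a union of at most $M^r$ classes of VC dimension $O(r)$. By Sauer's lemma, the union has VC dimension $O(r\log M)$.

Since $n$ is a large multiple of $r\log M/\alpha^2$, the VC theorem applies at each silo. With probability $0.99$, all empirical errors at both silos are within $\alpha/2$ of the true errors. Altogether, $\operatorname{err}(f)\le\alpha$ with probability at least $0.94$. ∎
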